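# Exact finite-time dynamics of the open quantum Hopfield network at extensive load

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the thermodynamic limit of the open quantum Hopfield network with $N$ neurons and $p\sim\alpha N$ unbiased random binary patterns. The result holds for every load, transverse field and positive temperature, on every bounded time interval, starting from a classical cue correlated with finitely many patterns. Each neuron becomes a continuously monitored qubit with self-consistent Gaussian noise and retarded feedback. At every fixed $\alpha>0$, the monitoring rate is of order $1/T$ at low temperature $T$. The resulting Zeno effect suppresses the quantum drive. At small positive load and low enough temperature, a good cue is therefore retrieved statically on the given interval, even for drives that reverse the overlap at zero load.

## I. Introduction

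Rotondo, Marcuzzi, Garrahan, Lesanovsky and Müller [1] introduced a quantum associative memory in which thermal spin flips compete with a transverse field. For finitely many patterns they found mean-field equations with a phase of limit cycles. They left open the regime that matters most for a memory, where the number of patterns is proportional to the number of neurons.

The equations of [1] were later proved for a fixed number of patterns [2], and fluctuations around them were studied in [3]. The closest work at extensive load is the replica computation of Bödeker, Fiorelli and Müller [4] for optimised couplings. It uses factorisation, homogeneity and dilution approximations. It also identifies an additional damping of coherences, of the same functional form as the rate derived below.

For the classical network, the dynamics at extensive load was obtained by path-integral methods [5]. Rigorous dynamical mean-field limits for classical disordered systems include [6–8]. For quantum glasses there is a formal real-time theory [9], and there are rigorous results for circuits of fixed depth [10] and for short evolution times [11]. These results do not cover the present model. Its path weights have signs, its couplings are dependent, and the disorder enters nonlinearly through operator-valued rates.

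Here we solve the model for random patterns, classical cues and arbitrary fixed times. Theorem 1 gives closed equations for one effective qubit. They determine all multi-time correlations of finitely many neurons as $N\to\infty$. They reduce to the equations of [1] for $p=o(N)$, and contain additional terms at every positive load.

Theorem 2 shows that these terms reverse the low-temperature picture. At any fixed positive load, cooling makes each neuron classical. Theorem 3 deduces static retrieval of good cues at small positive load and low enough temperature, for any fixed drive.

The proof is a cavity argument. Since the path weights are not positive, we replace probabilistic estimates by a seminorm on insertions into the path sum. An estimate running backward in time proves causality of the order parameters. A second estimate, running forward, identifies them.

## II. Methods

### A. The network at extensive load

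The network stores a fixed number $d$ of cued patterns, with entries $\zeta_i\in\{\pm1\}^d$. It also stores $p$ patterns whose entries $\xi_i^\mu$ are independent uniform signs, with $p/N\to\alpha\in[0,\infty)$. The initial state is the $\sigma^z$ basis state $|s_1(0),\dots,s_N(0)\rangle$. The labels $(\zeta_i,s_i(0))$ are i.i.d. with a fixed law, and are independent of $\xi$. Set

$$
J_{ij}=\frac1N\Big(\zeta_i\cdot\zeta_j+\sum_\mu\xi_i^\mu\xi_j^\mu\Big),\qquad h_i=\sum_{j\ne i}J_{ij}\sigma_j^z,\qquad \Gamma_\pm(h)=\sqrt{\frac{1\pm\tanh\beta h}{2}},
$$

with $\beta=1/T\in(0,\infty)$. The master equation is

$$
\dot\rho=-i\Omega\sum_i[\sigma_i^x,\rho]+\sum_{i,\pm}\Big(L_{i\pm}\rho L_{i\pm}^\dagger-\tfrac12\{L_{i\pm}^\dagger L_{i\pm},\rho\}\Big),\qquad L_{i\pm}=\Gamma_\pm(h_i)\sigma_i^\pm. \tag{1}
$$

The sign in $\Gamma_\pm$ is the one that yields the equations of motion of [1]. We fix a time horizon $\tau$. The symbol $\lesssim$ hides constants independent of $N$ and of times in $[0,\tau]$.

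Write $\gamma(s,h)=\Gamma_{-s}(h)$. A neuron that sees fields $h^1$ on the ket and $h^2$ on the bra has generator

$$
\ell(h^1,h^2)X=-i\Omega[\sigma^x,X]+\sum_\pm\Gamma_\pm(h^1)\Gamma_\pm(h^2)\sigma^\pm X\sigma^\mp-\tfrac12\gamma(\sigma^z,h^1)^2X-\tfrac12X\gamma(\sigma^z,h^2)^2 .
$$

It satisfies

$$
\operatorname{Tr}\ell(h^1,h^2)X=-\tfrac12\sum_s\big[\gamma(s,h^1)-\gamma(s,h^2)\big]^2X_{ss}. \tag{2}
$$

The Dyson series is a sum over paths $\omega=(s^1(\cdot),s^2(\cdot))$ that start at $(s(0),s(0))$ and end with $s^1=s^2$. There are two kinds of flips:

- A *coherent flip* changes one branch and carries a factor $\mp i\Omega$.
- A *thermal flip* changes both branches from a common value $s$ and carries $\gamma(s,h^1)\gamma(s,h^2)$.

The weight $w(\omega;h^1,h^2)$ is the product of these factors times $\exp[-\frac12\sum_a\int\gamma(s^a,h^a)^2]$. The measure $d\omega$ averages the label, sums over flip types and integrates over flip times. Every exponential of the number of flips is $d\omega$-integrable. Equation (1) has weight $\prod_iw(\omega_i;h_i^1,h_i^2)$, where $h_i^a=\sum_{j\ne i}J_{ij}s_j^a$. We put

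$$
\bar s=(s^1+s^2)/2,\qquad q=(s^1-s^2)/2 .
$$

An *insertion* on a neuron is a finite sum of maps $X\mapsto f_1(h^1)f_2(h^2)O_1XO_2$, applied at a given time. Here the $O_a$ are $2\times2$ matrices, and the $f_a$ are bounded together with all their derivatives. A *word* $B$ is a finite time-ordered list of insertions, possibly multiplied by a function of $\zeta$. We write $w_B$ for the weight with $B$ inserted. Words describe arbitrary sequences of measurements and operations on a neuron.

The *letters* are the insertions $s^a(t)$ and $\delta^a(t)=\partial\ell/\partial h^a$, and their linear combinations. We also use $\delta^{ab}(t)=\partial^2\ell/\partial h^a\partial h^b$. In a two-letter expression the times are distinct, unless both letters are of type $s$. Other ties are broken in any fixed order.

### B. The effective neuron

A *bath* consists of real functions $(m,K,R,\kappa)$. The vector $m(t)\in\mathbb R^d$ and the symmetric kernel $K(t,u)$ are continuous. The functions $R(t,u)$ and $\kappa(t)$ are bounded and Borel, with $R(t,u)=0$ for $u\ge t$. We require

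$$
\iint K\,df\,df+2\iint R(t,u)v(u)\,du\,df(t)+2\int\kappa v^2\ge0 \tag{3}
$$

for all finite signed measures $f$ and bounded functions $v$. There is then a centred Gaussian process $(\phi,Y)$, independent of the label, with

$$
\mathbb E\phi(t)\phi(u)=K(t,u),\qquad \mathbb E\phi(t)Y(u)=\int_0^uR(t,u')du',\qquad \mathbb EY(t)Y(u)=2\int_0^{t\wedge u}\kappa .
$$

Since $R$ is retarded, $Y$ is a martingale in the joint filtration. The effective neuron starts at $|s(0)\rangle\langle s(0)|$ and obeys the Itô equation

$$
d\varrho=\ell(h,h)\varrho\,dt+\frac\kappa2(\sigma^z\varrho\,\sigma^z-\varrho)\,dt+\frac12\{\sigma^z,\varrho\}\,dY,\qquad h=\zeta\cdot m+\phi. \tag{4}
$$

This is the linear equation for a perfectly efficient continuous measurement of $\sigma^z$ with record $Y$ [12]. Its propagator is completely positive and preserves the conditional expectation of the trace.

Let $\langle B\rangle$ be the expected final trace with the word $B$ inserted. Any final time after the last insertion gives the same value. Along a path, the last two terms of (4) contribute $\exp(\int\bar s\,dY-\int\kappa)$. The Gaussian shift formula and $\bar s^2+q^2=1$ therefore give

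$$
\langle B\rangle=\mathbb E_\phi\int d\omega\;w_B(\omega;h,h)\,e^{-\int\kappa q^2},\qquad h(t)=\zeta\cdot m(t)+\phi(t)+\int_0^tR(t,u)\bar s(u)\,du. \tag{5}
$$

For words made of letters, the number of coherent flips is even, so (5) is invariant under exchange of the branches. The branch of a final letter $s^a$ is immaterial. A word ending in $\delta^a$ has zero average, by (2). Hence

$$
C(t,u)=\langle s^a(t)s^b(u)\rangle,\qquad G(t,u)=2\langle s^a(t)\delta^b(u)\rangle
$$

are real and independent of $a,b$, and $G$ is retarded. Viewing kernels as integral operators, the self-consistency equations are

$$
\begin{gathered}
m(t)=\langle\zeta\,\bar s(t)\rangle,\qquad R=\alpha(1-G)^{-1}G,\qquad K=\alpha(1-G)^{-1}C(1-G^{\mathsf T})^{-1},\\
\kappa(t)=2\alpha\langle\delta^{12}(t)\rangle=\frac{\alpha\beta^2}{4}\Big\langle\operatorname{sech}^2\!\beta h(t)\,\big[1+\bar s(t)\tanh\beta h(t)\big]\Big\rangle .
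\end{gathered}\tag{6}
$$

### C. Derivation of the cavity equations

Consider a *bulk* of $n$ neurons, with $N-n$ fixed. A *probe* $\pi$ has a label $\zeta_0$ and its own independent row of uniform signs $\eta\in\{\pm1\}^p$. These define couplings $J_{j0}$ to the bulk. The probe adds $J_{j0}\theta^a(t)$ to $h_j^a$, where the *signal* $\theta^a(t)\in[-1,1]$ is prescribed. It also multiplies the weight by a *reading*

$$
\exp\Big[-\sum_a\int V_t^a(\hat m^a(t),g^a(t))\,dt\Big]\prod_l f_l(\hat m^{a_l}(t_l),g^{a_l}(t_l)),
$$

where

$$
\hat m^a=\frac1N\sum_j\zeta_js_j^a,\qquad g^a=\frac1N\sum_{j,\mu}\eta_\mu\xi_j^\mu s_j^a .
$$

Here $V\ge0$ is bounded, $|f_l|\le1$, the product is finite, and all derivatives in $(\hat m,g)$ are bounded. Probes do not act directly on each other. Let $\mathcal D^a(dt)$ denote differentiation of the reading with respect to $g^a$. It has a bounded density and atoms at the $t_l$.

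Define $S_t[B]$ by removing one bulk neuron and integrating probes over paths $\omega$ on $[0,t]$. Their signal is $s^a\mathbf 1_{[0,t)}$. Their reading is $w_B(\omega;h^1,h^2)$, with $h^a=\zeta\cdot\hat m^a+g^a$ and constant factors taken outside. Write $S=S_\tau$. For letters $x,y$, let $x_j$ be $x$ inserted on neuron $j$, and set

$$
X^\mu(x)=\frac1{\sqrt N}\sum_j\xi_j^\mu x_j,\qquad P(x,y)=\frac1N\sum_\mu X^\mu(x)X^\mu(y),\qquad \eta[x]=\frac1{\sqrt N}\sum_\mu\eta_\mu X^\mu(x).
$$

Let $[\![Z]\!]$ be the disorder-averaged path sum with $Z$ inserted. A *test* $W$ is a choice of $N-n$ together with a finite product of probes and of $k(W)$ pairs $P(x,y)$. The following bounds are proved in the Supplementary Material.

**Lemma 1.**

(a) *Let $Z$ be a finite product of probes and bulk insertions. Freeze the probe rows, and boundedly many bulk rows of $\xi$, at arbitrary values in $[-1,1]$. For any set $Q$ of boundedly many unfrozen entries, with product $\xi_Q$,*

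$$|[\![\xi_QZ]\!]|\lesssim N^{-|Q|/2}.$$

*The bound is uniform in positions, times and frozen values. Each reading factor $f_l$ multiplies the constant by at most a polynomial in finitely many of its derivative bounds.*

(b) *There is $A=A(\alpha,\beta,\tau)\ge1$ such that $\limsup_N|[\![W]\!]|\le A^{k(W)}$ for every test.*

Define

$$
\|Z\|=\sup_W A^{-k(W)}\limsup_{N\to\infty}|[\![ZW]\!]|,
$$

and write $Z\simeq Z'$ if $\|Z-Z'\|=0$. Then $\|1\|=1$. Multiplication by a probe, by a pair, or by $S_t[B]$ is bounded in this seminorm.

Part (a) gives a *counting rule*. Its bound survives multiplication by $N^{-1/2}\sum_j\xi_j^\mu\,(\text{insertion on }j)$, because all but boundedly many terms enlarge $Q$ by one. A derivative in a frozen entry produces $N^{-1/2}$ times such sums or times bounded insertions. Thus brackets of probes, insertions and $X^\mu$'s are $O(1)$, and each derivative in a frozen entry gains $N^{-1/2}$. Moreover, a coupling between two random rows is $O(N^{-1/2})$ in every $L^r$.

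The errors below are consequently $O(N^{-1/2}+|p/N-\alpha|)$, with the uniformity of Lemma 1(a). They can be integrated over times, paths and Fourier variables. Fatou's lemma bounds the seminorm of such an integral by the upper integral of the seminorm.

Put $D^{ab}(t)=S[\delta^{ab}(t)]$. Let $\int dz$ sum over the four letters $s^b(u),\delta^b(u)$ and integrate over $u$. Let $z\mapsto z^*$ exchange $s^b(u)$ and $\delta^b(u)$.

**Lemma 2.** *A word $B$ on a bulk neuron is $\simeq S[B]$. Furthermore,*

$$
\eta[x]\,\pi\simeq\sum_b\Big[\int P(x,s^b(u))\,\mathcal D^b(du)+\int P(x,\delta^b(u))\,\theta^b(u)\,du+\mathbf 1_{x=\delta^a(t)}\,\alpha D^{ab}(t)\theta^b(t)\Big]\pi, \tag{7}
$$

$$
\begin{aligned}
P(x,y)\simeq{}&\alpha S[xy]+\int S[xz]P(z^*,y)\,dz\\
&+\mathbf 1_{x=\delta^a(t)}\sum_bD^{ab}(t)P(s^b(t),y)+\mathbf 1_{y=\delta^a(u)}\,\alpha\sum_bS[x\,s^b(u)]D^{ab}(u).
\end{aligned}\tag{8}
$$

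*Proof.* Given its path, a bulk neuron is a probe, except that it couples directly to other probes and contributes to $\hat m$ and the $X^\mu$. Switch these contributions off linearly. By the counting rule the change is $O(N^{-1/2})$. This proves the first claim.

For a uniform sign $\epsilon$ we have $\mathbb E[\epsilon F(\epsilon)]=\mathbb EF'(\epsilon)+O(\sup_{[-1,1]}|F''|)$. Apply this to each $\eta_\mu$ in $[\![\eta[x]\pi W]\!]$. The total remainder is $O(pN^{-3/2})$. On the reading and the bulk weight, $\sqrt N\,\partial/\partial\eta_\mu$ inserts

$$
\sum_b\int\big[X^\mu(s^b(u))\,\mathcal D^b(du)+\theta^b(u)X^\mu(\delta^b(u))\,du\big]. \tag{9}
$$

On $X^\mu(\delta^a(t))$ it gives $N^{-1}\sum_{j,b}\theta^b(t)\delta_j^{ab}(t)$, because $(\xi_j^\mu)^2=1$. On a pair in $W$ it gives terms of the form $N^{-2}\sum_{\nu,j}\xi_j^\nu\xi_j^\mu\,\delta_j^{ab}X^\nu$, which are $O(1/N)$ by Lemma 1(a). This proves (7).

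For (8), exchangeability replaces $X^\mu(x)$ by $\sqrt N\,\xi_1^\mu x_1$. Integrate by parts in $\xi_1^\mu$. The explicit dependence of $X^\mu(y)$ gives the first term. The weights give (9) with neuron 1 in place of the probe, which is the second term. The field dependence of $x_1$ gives the third. That of the $y_j$ with $j\ne1$ gives the fourth. The remainder, the derivative of $y_1$ and the derivatives of $W$ contribute $O(N^{-1/2})$. ∎

### D. Causality

Equation (2) alone does not make the cavity equations causal, because a test may contain insertions at later times. The next lemma shows that these do not matter. It plays the role of the triangular cancellations used for circuits of fixed depth in [10].

Call $q(t)$ and $\delta^a(t)$ *null*. Inside $S$, also call $\delta^{a1}(t)+\delta^{a2}(t)$ null.

**Lemma 3.** *If $x$ is null and the letter $y$ is not later than $x$, then $P(x,y)\simeq S[xy]\simeq0$. In $S$, the letter $y$ may be replaced by $1$ or by a component of $\zeta$. Also, $S[B]\simeq S_t[B]$ whenever $B$ has no insertion after $t$.*

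*Proof.* Let $\nu(t)$ be the supremum of the seminorms claimed to vanish, with $x$ at a time $\ge t$ and $y$ among $s^b,\delta^b,1$ and the components of $\zeta$. Let $\nu_q(t)$ be the supremum restricted to $x=q(t)$. Both are bounded. Put $I(t)=\int_t^\tau\nu$.

*Step 1: differences between the branches.* Let $\pi$ be a probe that is inactive after time $u$. Let $f$ be $\gamma(s,\cdot)$ or its derivative. Then $f'$ is a Schwartz function, and

$$
f(h^1)-f(h^2)=(h^1-h^2)\int_0^1d\lambda\int dk\,\widehat{f'}(k)\,e^{ik\lambda h^1}e^{ik(1-\lambda)h^2}.
$$

At time $u$ we have $h^1-h^2=2\zeta_0\cdot N^{-1}\sum_j\zeta_jq_j(u)+2\eta[q(u)]$. Absorb the exponentials into the reading and apply Lemma 2. Only letters at times $\le u$ occur in (7), so

$$
\big\|[f(h^1(u))-f(h^2(u))]\,\pi\big\|\lesssim\nu_q(u). \tag{10}
$$

For the probes in $S_u[B]$, the constant is at most linear in the number of flips.

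*Step 2: stopping a neuron.* For $u$ after the last insertion of $B$, differentiate $[\![S_u[B]W]\!]$ in $u$. The neuron's own generator inserts (2), which is $\lesssim\nu(u)$ by (10). At its final time the neuron has $s^1=s^2=s$, so its signal inserts

$$
\sum_j\big[\ell_j(h_j^1+sJ_{j0},h_j^2+sJ_{j0})-\ell_j(h_j^1,h_j^2)\big].
$$

Expand this to second order. The remainder is $\lesssim\sum_j\mathbb E|J_{j0}|^3=O(N^{-1/2})$.

The linear term is $s\sum_a\big(\zeta_0\cdot N^{-1}\sum_j\zeta_j\delta_j^a(u)+\eta[\delta^a(u)]\big)$. By Lemma 2 its seminorm is $\lesssim\nu(u)$.

In the quadratic term,

$$
NJ_{j0}^2=\frac pN+\frac1N\sum_{\mu\ne\mu'}\eta_\mu\eta_{\mu'}\xi_j^\mu\xi_j^{\mu'}+O_{L^1}(N^{-1/2}).
$$

Each summand contains four distinct signs and gives a bracket $O(N^{-2})$, by the counting rule. So $NJ_{j0}^2$ may be replaced by $\alpha$. What remains is $\frac\alpha2\sum_{a,b}D^{ab}(u)$, which is again $\lesssim\nu(u)$.

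The bracket can also jump when $u$ crosses the time of a $\delta$-letter in $W$. The jump is $N^{-1/2}$ times a sum over $j$, averaged over $\mu$, of brackets containing $\xi_j^\mu J_{j0}$. Integration by parts in $\xi_j^\mu$ shows that each is $O(1/N)$. The jumps thus vanish in the limit, and

$$
\|S[B]-S_t[B]\|\lesssim I(t). \tag{11}
$$

*Step 3: closing the estimate.* We have $S_t[q(t)y]=0$ exactly, so $\|S[q(t)y]\|\lesssim I(t)$. Use (8) with $x=q(t)$. Terms in which $q(t)$ is the last letter of an $S$ are $\lesssim I(t)$. If $z$ is at a time $u>t$, then either $z$ or $z^*$ is a final $\delta$-letter, so the integrand is $\lesssim\nu(u)$. Hence $\nu_q(t)\lesssim I(t)$.

For the other null insertions $x$ at time $t$, differentiating (2) shows that every term of their trace contains a difference of the form (10). Thus $\|S_t[xy]\|\lesssim\nu_q(t)$, and (11) gives $\|S[xy]\|\lesssim I(t)$.

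Finally, use (8) with $x=\delta^a(t)$. The only new term is

$$
(D^{a1}+D^{a2})P(\bar s(t),y)+(D^{a1}-D^{a2})P(q(t),y),
$$

which is $\lesssim I(t)$ by the bounds just proved. Therefore $\nu(t)\lesssim\int_t^\tau\nu$, which forces $\nu=0$. The last claim follows from (11). ∎

For the empty word, the lemma gives $S_0[1]\simeq1$. Removing a neuron therefore changes no test in the limit.

## III. Results

### A. Mean-field solution

**Theorem 1.** *In the setting of Section II A, let $\alpha\ge0$, $\Omega\in\mathbb R$, $0<\beta<\infty$ and $\tau<\infty$. Exactly one bath solves (6). For any fixed words $B_1,\dots,B_k$ on distinct neurons, their disorder-averaged joint correlation under (1) converges to $\prod_i\langle B_i\rangle$ as $N\to\infty$.*

*In particular, let $m^z=m$ and $m^y=\mathbb E[\zeta\operatorname{Tr}\sigma^y\varrho]$. For $t\le\tau$ the overlaps concentrate,*

$$
\mathbb E\operatorname{Tr}\rho(t)\Big|\frac1N\sum_i\zeta_i\sigma_i^{z,y}-m^{z,y}(t)\Big|^2\longrightarrow0,
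$$

*and obey*

$$
\dot m^z=2\Omega m^y-m^z+\langle\zeta\tanh\beta h(t)\rangle,\qquad \dot m^y=-2\Omega m^z-\big(\tfrac12+\kappa(t)\big)m^y. \tag{12}
$$

*The noise variance is the total cross-talk:*

$$
K(t,t)=\lim_N\mathbb E\operatorname{Tr}\rho(t)\sum_\mu\Big(\frac1N\sum_i\xi_i^\mu\sigma_i^z\Big)^2. \tag{13}
$$

*Proof. Step 1: the right-hand side of (6) maps baths to baths.* Direct differentiation gives

$$
(\delta^1+\delta^2)X=\tfrac\beta2\operatorname{sech}^2(\beta h)\,(\operatorname{Tr}X)\,\sigma^z\qquad\text{at }h^1=h^2=h. \tag{14}
$$

The propagator of (4) contracts the expected trace norm of Hermitian matrices. Hence $|C|\le1$ and $|G|\le\beta$. The Volterra series for $(1-G)^{-1}$ converges, and all outputs are bounded uniformly in the input bath. Continuity of the new $m$ and $K$ follows from (5) by dominated convergence.

To check (3), purify (4) by retaining the label, $\phi$, $Y$ and the record of thermal flips. Let $\psi_t$ be the final vector with $\sigma^z$ inserted at time $t$. Let $\psi'$ be the derivative of the final vector under $h\to h+\epsilon v$. Then

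$$
\Big\|\int\psi_t\,d\tilde f(t)+2\psi'\Big\|^2=\tilde f^{\mathsf T}C\tilde f+2\tilde f^{\mathsf T}Gv+4\int v^2\langle\delta^{12}\rangle ,
$$

because words with two $\delta$-letters at distinct times have zero average. Multiplying by $\alpha$ and taking $\tilde f=(1-G^{\mathsf T})^{-1}f$ gives (3) for the output.

*Step 2: comparing the network with a bath.* Define

$$
\hat K^{ab}(t,u)=P(s^a(t),s^b(u)),\qquad \hat R^{ab}(t,u)=P(s^a(t),\delta^b(u)),\qquad \hat\kappa=2\alpha D^{12}.
$$

Define $\hat C^{ab}$ and $\hat G^{ab}$ like $\hat K^{ab}$ and $\hat R^{ab}$, with $S$ in place of $P$. By Lemma 3, $\hat R$ and $\hat G$ are retarded, $P(\delta^a,\delta^b)\simeq0$, and $\alpha D^{ab}\simeq(-1)^{a+b+1}\hat\kappa/2$.

Given a bath, let $\Delta$ denote the difference between $\hat m,\hat K,\hat R,\hat\kappa,\hat C,\hat G$ and $m,K,R/2,\kappa,C,G/2$, respectively. Taking maxima over branches and components, set

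$$
e(t)=\sup_{t'\le t}\Big[\|\Delta m(t')\|+\sup_{u\le t'}\|\Delta K(t',u)\|+\int_0^{t'}\|\Delta R(t',u)\|\,du\Big],\qquad \Phi(t)=\int_0^t\big(e+\|\Delta\kappa\|\big).
$$

Let $B$ end at time $t$. For each path on $[0,t]$ and each $\lambda\in[0,1]$, take the probe with signal $\sqrt\lambda\,s^a$ and reading

$$
w_B(\omega;h_\lambda^1,h_\lambda^2)\,e^{-(1-\lambda)\int\kappa q^2},
$$

$$
h^a_\lambda=\lambda\,\zeta\cdot\hat m^a+\sqrt\lambda\,g^a+(1-\lambda)(\zeta\cdot m+R\bar s)+\sqrt{1-\lambda}\,\phi .
$$

After integration over $\omega$ and $\phi$, this equals $\langle B\rangle$ at $\lambda=0$ and is $\simeq S[B]$ at $\lambda=1$.

Differentiate in $\lambda$. Apply Gaussian integration by parts to $\phi$. Apply (7) to $g^a=\eta[s^a]$ and to the terms $\eta[\delta^a]$ that come from the signal. The remaining part of the signal gives $S[\zeta\delta^a]\simeq0$. Also, $\frac\alpha2\sum_{a,b}D^{ab}s^as^b\simeq-\hat\kappa q^2$. With $\mathcal D^a$ now differentiating in $h^a$, the derivative is equivalent to inserting

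$$
\begin{aligned}
&\sum_a\int\zeta\cdot\Delta m^a(u)\,\mathcal D^a(du)+\frac12\sum_{a,b}\iint\Delta K^{ab}(u,u')\,\mathcal D^a(du)\mathcal D^b(du')\\
&\qquad+\sum_{a,b}\iint\Delta R^{ab}(u,u')s^b(u')\,\mathcal D^a(du)\,du'-\int\Delta\kappa\,q^2 .
\end{aligned}\tag{15}
$$

Use $\|\Delta K(u,u')\|\le e(u)+e(u')$. The atoms of $\mathcal D$ at flip times acquire a bounded density after integration over $\omega$. If the field-dependent insertions of $B$ are at times $t_l$, we obtain

$$
\|S[B]-\langle B\rangle\|\lesssim\Phi(t)+\sum_le(t_l). \tag{16}
$$

*Step 3: identifying the limit.* Suppose that the bath solves (6). By (16), for $u\le t$,

$$
\|\Delta m(t)\|+\|\Delta C(t,u)\|\lesssim\Phi(t),\qquad \|\Delta G(t,u)\|+\|\Delta\kappa(u)\|\lesssim e(u)+\Phi(t). \tag{17}
$$

With products including sums over branches, (8) reads

$$
\hat R\simeq\alpha\hat G+\hat G\hat R+\hat C\,\alpha D,\qquad \hat K\simeq\alpha\hat C+\hat G\hat K+\hat C\hat R^{\mathsf T}.
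$$

By (6), the branch-independent kernels $C,G/2,R/2,K$ satisfy the same equations, with $\alpha D^{ab}=(-1)^{a+b+1}\kappa/2$. Subtract the two systems, and invert the Volterra operator built from $G/2$. Then (17) gives, first for $R$ and then for $K$,

$$
\|\Delta R(t,u)\|\lesssim e(u)+\Phi(t),\qquad \|\Delta K(t,u)\|\lesssim\Phi(t)\qquad(u\le t). \tag{18}
$$

Thus $e(t)+\|\Delta\kappa(t)\|\lesssim\Phi(t)$, so $\Phi(t)\lesssim\int_0^t\Phi$. It follows that $\Phi=e=0$. By (16), $S[B]\simeq\langle B\rangle$ for every word.

*Step 4: existence and uniqueness.* Ordinary Gaussian interpolation between two baths gives the same formula (15), with numerical differences. Estimates (17) and (18) then bound the differences of the outputs of (6) by the quantities $e,\Phi$ of the inputs. This proves uniqueness as in Step 3.

For existence, iterate (6) from the zero bath. Let $e_k,\Phi_k$ measure successive differences. Then $e_{k+1}\lesssim\Phi_k$, and the new pointwise differences of $R$ and $\kappa$ are $\lesssim e_k+\Phi_k$. Hence

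$$
\Phi_{k+1}(t)\lesssim\int_0^t(\Phi_k+\Phi_{k-1}),
$$

and $\Phi_k(\tau)\le\mathrm{const}^{k+1}/\lfloor k/2\rfloor!$. The iterates converge uniformly to a bath that solves (6).

*Step 5: observables.* Lemma 2 and repeated use of $S[B]\simeq\langle B\rangle$ give the product formula. Its cases $k=1,2$ give concentration. Averaging (4) gives (12). Finally, $\hat K\simeq K$ gives (13). ∎

For $\alpha=0$ we have $K=R=\kappa=0$, and (12) is the system of [1]. It is therefore exact for every $p=o(N)$. For $\alpha>0$, (6) gives $\kappa(t)>0$. The commutator terms neglected in [1], under the stated condition $p\ll N^2$, thus already matter when $p$ is of order $N$.

### B. The low-temperature regime

**Theorem 2.** *Fix $\alpha>0$, $\Omega$, $d$ and $\tau$. There are positive constants $c_-,c_+,\beta_0$, depending only on these, such that the solution of (6) satisfies*

$$
c_-\beta\le\kappa(t)\le c_+\beta,\qquad |m^y(t)|\le c_+/\beta\qquad(\beta\ge\beta_0,\ t\le\tau).
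$$

*Setting $\Omega=0$ in (5), with the same bath, changes $m$, $C$ and $G$ uniformly by at most $c_+/\beta$. These order parameters therefore solve the classical self-consistency equations up to $O(1/\beta)$.*

*Proof.* All constants in this proof are independent of $\beta$.

First, the cross-talk cannot vanish. For a fixed configuration $s$, let $M^\mu=N^{-1/2}\sum_i\xi_i^\mu s_i$. The central limit theorem gives $\mathbb Ee^{-\lambda(M^\mu)^2}\to(1+2\lambda)^{-1/2}$. Choose $\lambda$ with $(1+2\lambda)^{-\alpha/2}<1/8$, and put $k_0=(\ln2)/\lambda$. For large $N$,

$$
\Pr\Big[\min_s\sum_\mu(M^\mu)^2\le k_0N\Big]\le2^Ne^{\lambda k_0N}8^{-N}=2^{-N}.
$$

By (13), $K(t,t)\ge k_0$.

For a fixed path in (5), the field $h(t)$ is Gaussian with variance $K(t,t)$. Hence

$$
\mathbb E_\phi\,\beta\operatorname{sech}^2\!\beta h(t)\le2/\sqrt{2\pi k_0}. \tag{19}
$$

Apart from the factors $\Omega$, every factor in $w$ has modulus at most one. Equations (14) and (19) give $|G|\lesssim1$ and $\kappa\lesssim\beta$. By (6), $R$ and $K$ are bounded uniformly in $\beta$.

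For the lower bound on $\kappa$, split the paths in its formula into two classes.

Paths without coherent flips contribute nonnegative amounts. Among them, the constant path has weight at least $e^{-\tau}$. Its field has bounded mean, and variance bounded above and below. So $|h(t)|\le1/\beta$ has probability $\gtrsim1/\beta$ for $\beta\ge1$. This class contributes at least $c_1\beta$ to $\kappa(t)$.

Every other path has $q^2=1$ between its first two coherent flips. By (19), these paths contribute at most $c_2\beta Z(t)$ in absolute value, where

$$
Z(t)=\iint_{0<u<u'<t}\exp\Big(-\int_u^{u'}\kappa\Big)\,du\,du'.
$$

Thus $\kappa(t)\ge\beta\,[c_1-c_2Z(t)]$. The function $Z$ is continuous and starts at zero. As long as $Z\le c_1/(2c_2)$, we have $\kappa\ge c_1\beta/2$, and so $Z\le2\tau/(c_1\beta)$. For large $\beta$ the second bound on $Z$ is strictly smaller than the first. Both therefore hold on all of $[0,\tau]$.

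The bound on $m^y$ follows from (12) and $m^y(0)=0$. Setting $\Omega=0$ removes exactly the paths with coherent flips. Their contribution to $m$, $C$ and, by (19), to $G$ is $\lesssim Z(\tau)\lesssim1/\beta$. ∎

**Theorem 3.** *There are absolute constants $\alpha_*,\varepsilon_*,c_*>0$ with the following property. Let $d=1$ and $0<\alpha\le\alpha_*$. Let $\varepsilon(t)=(1-m(t))/2$ be the limiting fraction of wrong neurons, and assume $\varepsilon(0)\le\varepsilon_*$. For every $\Omega$ and $\tau$, as $\beta\to\infty$,*

$$
\varepsilon(t)\le\varepsilon(0)e^{-t/2}+c_*\alpha+O_{\alpha,\Omega,\tau}(1/\beta)\qquad(t\le\tau).
$$

*Proof.* We use an error-correction estimate of the kind introduced by Komlós and Paturi [13]. Let $\Xi$ be the $N\times p$ matrix of the $\xi_i^\mu$. For a fixed unit vector $v$ we have $\mathbb E e^{|\Xi^{\mathsf T}v|^2/4}\le2^{p/2}$, so

$$
\Pr\big[|\Xi^{\mathsf T}v|^2>2p+4x\big]\le e^{-x}.
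$$

Apply this to $\zeta/\sqrt N$, to a net of the sphere, and to all normalised differences $s-\zeta$. Let $H$ be the binary entropy, and let $\alpha\le1$. With probability tending to one, $\|\Xi\|_{\rm op}^2\lesssim N$, and every configuration with $\varepsilon N$ errors obeys

$$
|\Xi^{\mathsf T}s|^2\lesssim N^2[\alpha+\varepsilon H(\varepsilon)].
$$

The constants are absolute. Moreover,

$$
\zeta_ih_i\ge1-2\varepsilon-\frac{p+1}N-\frac1N\big|(\Xi\Xi^{\mathsf T}s)_i\big|.
$$

For small $\alpha_*,\varepsilon_*$ and $\varepsilon\le2\varepsilon_*$, the fraction of neurons with $\zeta_ih_i<1/2$ is therefore at most

$$
16N^{-3}\|\Xi\|_{\rm op}^2\,|\Xi^{\mathsf T}s|^2\le c_3\alpha+\varepsilon/2 .
$$

The error fraction concentrates, by Theorem 1. So whenever $\varepsilon(t)<2\varepsilon_*$,

$$
\langle\zeta\tanh\beta h(t)\rangle\ge\tanh(\beta/2)-2c_3\alpha-\varepsilon(t).
$$

Equation (12) and Theorem 2 now give $\dot\varepsilon\le-\varepsilon/2+c_3\alpha+O(1/\beta)$. If $4c_3\alpha_*\le\varepsilon_*$ and $\beta$ is large, $\varepsilon$ never reaches $2\varepsilon_*$. Integration proves the claim with $c_*=2c_3$. ∎

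The behaviour at zero load is different. For $\alpha=0$, $d=1$ and $\Omega>0$, (12) is a rotation at frequency $2\Omega$ plus a term of norm at most $5/2$. Hence, at every positive temperature,

$$
\big|m(\pi/2\Omega)+m(0)\big|\le\frac{5\pi}{4\Omega}.
$$

A strong drive thus turns the pattern into its negative. By Theorem 3, any small positive load prevents this at low enough temperature.

## IV. Discussion

The rate $\kappa$ has a simple origin. The flips of neuron $j$ carry information about neuron $i$ at a rate proportional to $J_{ij}^2$, and $\sum_jJ_{ij}^2\to\alpha$. At low temperature, a fraction of order $1/\beta$ of the neurons has a field within $1/\beta$ of zero. Each of these is a detector with sensitivity of order $\beta^2$. Together they measure every neuron at a rate of order $\beta$, which produces a Zeno effect [14]. The constants in Theorem 2 deteriorate rapidly as $\alpha\to0$, and we have not optimised them.

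For $\Omega=0$, (5) and (6) reduce to the classical equations with noise and retarded self-interaction [5]. For $\Omega\ne0$ the noise is still a classical Gaussian process, and $K$ and $R$ keep their classical form. Inequality (3) says that the noise is large enough for the self-interaction to be realised as feedback from the measurement record.

This bears on the question, raised in [1], of whether quantum effects can benefit such networks. For random patterns and fixed times, the limiting retrieval statistics are averages of a classical stochastic equation for one $2\times2$ matrix.

Our results concern averages over neurons and correlations of finitely many neurons. They do not restrict entanglement between extensive regions. They do not cover times growing with $N$, so they do not determine the stationary storage capacity. Nor do we claim that the solutions have a unique limit as $\beta\to\infty$.

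## V. Conclusions

For random patterns and classical cues, we have derived the finite-time thermodynamic limit of the open quantum Hopfield network at every load, drive and positive temperature. The uncued patterns supply noise, feedback and continuous measurement. At fixed positive load and low temperature, the measurement dominates the drive. Equations (4) and (6) provide an exact starting point for locating the oscillating regime at intermediate temperatures.

## Supplementary Material: proof of Lemma 1

We follow the low-degree Fourier coefficients of a purified state, regarded as a function of the patterns. This viewpoint is borrowed from the compressed-oracle method [15].

**Evolution of Fourier coefficients.** Fix the labels. Expanding the insertions writes the path sum as a finite sum of inner products $\langle\psi^2|\psi^1\rangle$. Each vector lies in $\mathbb C^{2^n}\otimes L^2(\text{records of thermal flips})$.

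Consider one branch, and write $\gamma_k=\gamma(\sigma_k^z,h_k)$. The vector receives $L_{k\pm}$ at flips. Between flips it evolves with $-i\Omega\sum_k\sigma_k^x-\frac12\sum_k\gamma_k^2-V$, where $V\ge0$ is the sum of the probe potentials. At finitely many times it receives a *kick*, which is a reading factor $f_l$ or an operator $O_jf(h_j)$. Between kicks,

$$
\frac d{dt}\langle\psi(\xi')|\psi(\xi)\rangle=-\Big\langle\psi(\xi')\Big|\tfrac12\sum_k[\gamma_k(\xi)-\gamma_k(\xi')]^2+V(\xi)+V(\xi')\Big|\psi(\xi)\Big\rangle .
$$

Let $\mathbb E_Q$ average the entries in $Q$, and let $\partial_Q\psi=\mathbb E_Q[\xi_Q\psi]$. From now on, inner products and the norm $\|\cdot\|_2$ include the average over unfrozen entries. With $\tilde\gamma_k=\gamma_k-\mathbb E_Q\gamma_k$ and $\Theta=\sum_k\tilde\gamma_k^2$, the last identity gives

$$
\frac d{dt}\|\partial_Q\psi\|_2^2=\sum_k\|\partial_Q(\tilde\gamma_k\psi)\|_2^2-\operatorname{Re}\big\langle\partial_Q\psi\big|\partial_Q((\Theta+2V)\psi)\big\rangle. \tag{S1}
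$$

Products are expanded by

$$
\partial_Q(f\psi)=\sum_{U\subset Q}f_U\,\mathbb E_U\partial_{Q\setminus U}\psi,\qquad f_U=\mathbb E_Q[\xi_Uf]. \tag{S2}
$$

Each $f_U$ is an average of the mixed derivative of $f$ in the entries of $U$.

**Multiplication by an overlap.** Let $M=N^{-1/2}\sum_j\xi_j^\mu z_j$, where the $z_j$ are real diagonal contractions independent of pattern $\mu$. For large $N$,

$$
\|M\Psi\|_2^2\lesssim\|\Psi\|_2^2+\sum_j\|\partial_{(j,\mu)}\Psi\|_2^2, \tag{S3}
$$

with an absolute constant. Indeed, the frozen terms have norm $O(N^{-1/2})$. The rest is $a+a^\dagger$, with $a=N^{-1/2}\sum_jz_j\partial_{(j,\mu)}$. Cauchy–Schwarz bounds $a$, and $[a,a^\dagger]\le1$ then bounds $a^\dagger$.

Let $M^\mu$ be the case $z_j=\sigma_j^z$. It changes the Fourier degree by at most one. Applying (S3) to each degree gives

$$
\|M^{\mu_1}\cdots M^{\mu_l}\Psi\|_2^2\lesssim\sum_{|U|\le l}\|\partial_U\Psi\|_2^2,
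$$

where $U$ ranges over sets of entries of these patterns. Define

$$
v_U=\prod_{(j,\mu)\in U}\frac{1+|M^\mu|}{\sqrt N},\qquad b_r(t)=\max_{|Q|\le r}N^{|Q|}\|\partial_Q\psi(t)\|_2^2 .
$$

Each factor of $v_U$ is at most $2$. There are $O(N^i)$ sets of size $i$ in the last sum, so

$$
\|v_U\partial_{Q'}\psi\|_2^2\lesssim N^{-|U|-|Q'|}\,b_{|U|+|Q'|}. \tag{S4}
$$

**Part (a).** For $j\ne k$, the nonzero derivatives of $h_k$ are

$$
\frac{\partial h_k}{\partial\xi_k^\mu}=\frac{M^\mu}{\sqrt N}+O(N^{-1}),\qquad \frac{\partial h_k}{\partial\xi_j^\mu}=\frac{\xi_k^\mu\sigma_j^z}N,\qquad \frac{\partial^2h_k}{\partial\xi_k^\mu\partial\xi_j^\mu}=\frac{\sigma_j^z}N. \tag{S5}
$$

Let $U\neq\emptyset$. The chain rule gives $|\gamma_{k,U}|\lesssim N^{-|U|}$ if $U$ avoids row $k$, and $|\gamma_{k,U}|\lesssim v_U$ otherwise. Therefore $\sum_k|\gamma_{k,U}|^2\lesssim v_U^2$. The same bounds hold for bulk kicks, while $V_U$ and $(f_l)_U$ are $O(N^{-|U|})$. For every $U$,

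$$
\Theta_U=\sum_{\substack{U_1\triangle U_2=U\\ U_1,U_2\ne\emptyset}}\ \sum_k\gamma_{k,U_1}\gamma_{k,U_2},\qquad\text{so}\qquad|\Theta_U|\lesssim v_U .
$$

By (S1), (S2) and (S4), $b_r$ grows at most exponentially between kicks. Each kick multiplies it by a polynomial in the kick's derivative bounds. Since $b_r(0)=1$, we get $b_r\lesssim1$. Expanding $\partial_Q\langle\psi^2|\psi^1\rangle$ over subsets of $Q$ gives

$$
|\mathbb E\,\xi_Q\langle\psi^2|\psi^1\rangle|\le\sum_{U\subset Q}\|\partial_U\psi^2\|_2\,\|\partial_{Q\setminus U}\psi^1\|_2\lesssim N^{-|Q|/2}. \tag{S6}
$$

**Part (b).** Call $Q$ *sparse* if it has at most one entry in each row and at most two in each pattern. Let $b_r^{\rm sp}$ be $b_r$ restricted to sparse sets. Below, $A_1,A_2,A_3$ depend only on $\beta$ and $\tau$.

By part (a), any coefficient that gains a factor $N^{-1/2}$ over the bounds above contributes $o(1)$ to $b_r^{\rm sp}$. By (S5), only three types of $\gamma_{k,U}$ fail to gain this factor, in the $\ell^2$ norm over $k$:

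1. $U=\{(k,\mu)\}$, with leading size at most $A_1N^{-1/2}|M^\mu|$.
2. $U=\{(k,\mu),(j,\mu)\}$, with leading size at most $A_1/N$.
3. $U=\{(j,\mu)\}$ with $k$ outside the rows of $Q$. Here $\gamma_{k,U}=N^{-1}\xi_k^\mu\sigma_j^z\gamma_k'+O(N^{-2})$.

There are at most $2|Q|$ coefficients of the first two types, and at most two for each $k$. Applying (S3) to the first type produces sparse sets, except for boundedly many values of $j$. The exceptional terms are negligible by part (a).

In both terms of (S1), the third type enters through the sums $\sum_k\gamma_{k,\{e\}}\gamma_{k,\{e'\}}$ with $e,e'\in Q$. At most $2|Q|$ ordered pairs lie in a common pattern, and each such sum has leading size at most $A_1/N$. For $e=(j,\mu)$ and $e'=(j',\mu')$ with $\mu\ne\mu'$, the sum is

$$
N^{-2}\sigma_j^z\sigma_{j'}^z\sum_k\xi_k^\mu\xi_k^{\mu'}(\gamma_k')^2+O(N^{-2}).
$$

Deleting pattern $\mu$ from the argument of $\gamma_k'$ changes this by $O(v_{\{e\}}/N)$. What remains is $O(N^{-3/2})$ times an operator covered by (S3). These pairs are therefore negligible.

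In $\Theta_U$, terms with overlapping $U_1,U_2$ carry two extra factors of $v$, and are negligible by (S4). This includes all products of the first two types. The coefficient $V_\emptyset\ge0$ has a favourable sign in (S1), and the other coefficients of $V$ are negligible. Hence, between kicks,

$$
b_r^{\rm sp}(t)\le b_r^{\rm sp}(t_0)+A_2r\int_{t_0}^tb_r^{\rm sp}+o(1).
$$

A reading factor increases $b_r^{\rm sp}$ by $o(1)$, since $|(f_l)_\emptyset|\le1$. A kick from a letter $s^a$ or $\delta^a$ has at most three non-negligible coefficients: $U=\emptyset$ and the first two types. It multiplies $b_r^{\rm sp}$ by at most $A_2$, up to $o(1)$. By linearity, it suffices to take tests built from these four letters, and we define tests in this way. A test with $k$ pairs then has $\limsup_Nb_{2k}^{\rm sp}\le A_3^k$, regardless of its probes.

Finally, expand the $k$ pairs as $N^{-2k}$ times a sum over $k$ patterns and $2k$ rows. Terms with coinciding patterns contribute $O(1/N)$ by the counting rule. So do terms in which different pairs share a row, by (S6).

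Among the other terms, suppose that $l$ specified pairs have both letters on one row. The signs in these pairs cancel, leaving a sparse set of size $2(k-l)$. There are at most $p^kN^{2k-l}$ such terms. Each letter expands into at most four products of kicks. By (S6), each term is at most $4^{2k}\,2^{2k}(A_3^k+o(1))N^{-(k-l)}$. Summing over the $2^k$ choices of specified pairs gives

$$
\limsup_N|[\![W]\!]|\le(128\,\alpha A_3)^k .
$$

This proves (b). ∎
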